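\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\smin}{\Sigma^{+}_{\min}}
\newcommand{\smax}{\Sigma^{+}_{\max}}
\newcommand{\soff}{\Sigma^{-}_{\max}}

\title{Support Recovery in Multi-class Linear Discriminant Analysis\\ by Clipping the Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of \citet{xia} gives an entrywise error bound and support recovery for a grouped LASSO estimator of the Bayes directions in multi-class linear discriminant analysis. We deduce it from one comparison: clipping the error of an arbitrary candidate, feature by feature, lowers the objective function. The argument needs no optimality conditions, cone inequality, restricted eigenvalue or dual certificate. The same comparison shows that a minimizer exists and selects no nuisance feature. The printed theorem has a wrong exponent on the factor that measures class imbalance. We prove it with the correct exponent, and show that no estimator attains the printed one with universal constants.
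\end{abstract}

\section{Introduction}\label{intro}
Let $(X_1,Y_1),\ldots,(X_N,Y_N)$ be independent copies of a pair $(X,Y)\in\mathbb{R}^p\times\{1,\ldots,K\}$, where $N>K\geq2$. In the model of linear discriminant analysis (LDA),
\[
\mathbb{P}(Y=k)=\pi_k>0,\qquad X\,|\,Y=k\sim\mathcal{N}(\mu_k,\Sigma),\qquad k=1,\ldots,K,
\]
with $\Sigma$ positive definite. Put $K'=K-1$ and $\delta_k=\mu_1-\mu_{k+1}$. The optimal classifier depends on $X$ only through its inner products with the Bayes directions $\beta_k=\Sigma^{-1}\delta_k$, $1\leq k\leq K'$. When $p\gg N$ these directions are commonly assumed to be sparse, see \citet{cailiu} and \citet{mzy} for the binary case.

Our notation mostly follows \citet{xia}. A matrix $b\in\mathbb{R}^{p\times K'}$ has columns $b_k$, rows $b^j$ and entries $b_k^j$. In particular, $\beta$ has columns $\beta_1,\ldots,\beta_{K'}$. We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|_\infty$ for the largest absolute entry, $\langle\cdot,\cdot\rangle$ for the entrywise inner product and $e_1,\ldots,e_p$ for the standard basis. Let $T_k$ be the support of $\beta_k$, let $T=\bigcup_kT_k$ and $s=\mathrm{card}(T)$, and set
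\[
\Delta_k=\beta_k'\Sigma\beta_k,\qquad \Delta=\sum_{k=1}^{K'}\Delta_k,\qquad
\bar\pi=\max_{2\leq k\leq K}\sqrt{\frac1{\pi_1}+\frac1{\pi_k}}\geq2 .
\]
The smallest and largest diagonal entries of $\Sigma$ are $\smin$ and $\smax$, and $\soff=\max_{i\neq j}|\Sigma_{ij}|$. Class $k$ has $n_k$ observations and sample mean $\hat\mu_k$. The matrix $\hat\delta$ has columns $\hat\delta_k=\hat\mu_1-\hat\mu_{k+1}$, and
\[
S=\frac1{N-K}\sum_{i=1}^N(X_i-\hat\mu_{Y_i})(X_i-\hat\mu_{Y_i})'.
\]
\citet{xia} and \citet{myz} proposed to estimate $\beta$ by a minimizer $\hat\beta$ of
\begin{equation}\label{est}
F(b)=\frac12\langle b,Sb\rangle-\langle\hat\delta,b\rangle+\lambda\sum_{j=1}^p\|b^j\|,\qquad b\in\mathbb{R}^{p\times K'}.
\end{equation}
The main result of \citet[Theorem 5]{xia} concerns weakly correlated features. It bounds every entry of $\hat\beta-\beta$ by a multiple of $\lambda/\smin$, and concludes that thresholding $\hat\beta_k$ recovers $T_k$.

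There are two standard ways to prove such a bound. Xia follows \citet{lounici} and \citet{lptv}: he places the error in a cone, bounds the quadratic form from below on that cone, obtains an $l_2$ bound, and inserts it into the Karush--Kuhn--Tucker (KKT) conditions. The shortest variant known to us skips the $l_2$ bound by inverting the Gram matrix on the cone directly in the sup-norm, as in \citet{yezhang} and \citet{gt}. It still needs the cone inequality, the KKT conditions and the inversion bound. It also presupposes a minimizer, which is a separate issue here because $F$ can be unbounded below when $S$ is singular. The second way solves the problem restricted to $T$, bounds that solution through its KKT conditions and the inverse of a Gram submatrix, and then certifies it for the full problem, see \citet{tropp} and \citet{wain09}. \citet{gk} use this method for a different multi-class objective. For (\ref{est}) itself, \citet{myz} prove support recovery under an irrepresentable condition, with nonzero entries much larger than $s\sqrt{\log(ps)/N}$.

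We replace these steps by one inequality, valid for every matrix $b$. Delete the rows of $b$ outside $T$, and pull each remaining row back into a ball around $\beta^j$. If this changes $b$, then it strictly lowers $F$. To see this, we expand $F$ at the clipped point, whose error is sparse and bounded by construction. No preliminary estimate on $\hat\beta$ is therefore required.

The ingredients have precedents. Truncation is the classical route to maximum principles \citep{stamp}, and \citet{dks} prove a discrete vector-valued maximum principle by showing that projection onto a convex set lowers an energy. Our treatment of the rows outside $T$ parallels the perturbation argument that \citet{tropp} applies to the restricted minimizer. The closest calculation is in \citet{jjl}, see also \citet{maleki}. They show that, under coherence, a soft-thresholding step preserves the correct support together with a sup-norm error bound, and (\ref{wbound}) below is the grouped form of their estimate. Their result concerns iterates, and a further argument is needed to pass from it to all minimizers. We have not seen the direct comparison of Proposition~\ref{clip} used for estimators of LASSO type.

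Section~\ref{theorysec} states the results and compares them with the printed form of Xia's theorem. Section~\ref{proofsec} contains the proofs.

\section{Theoretic properties}\label{theorysec}
Our hypotheses are
\begin{equation}\label{cond}
\smin\geq16\,s\,\soff,\qquad N\geq K+2^{13}\Big(\frac{\smax}{\smin}\Big)^2s^2\log(p\vee N),
\end{equation}
and
\begin{equation}\label{lam}
\lambda\geq16\sqrt{\frac{\smax(\Delta+K\bar\pi^2)\log(p\vee N)}{N-K}} .
\end{equation}
Let $D=\mathrm{diag}(\Sigma_{11},\ldots,\Sigma_{pp})$. Randomness enters only through the next lemma, which is a union bound over scalar tail inequalities.

\begin{lemma}\label{dev}
Assume (\ref{cond}) and (\ref{lam}). With probability at least $1-\sum_{k=1}^Ke^{-N\pi_k/8}-\frac1{p\vee N}$, no class is empty and
\begin{equation}\label{good}
s\max_{i,j}|S_{ij}-D_{ij}|\leq\frac{\smin}{8},\qquad \max_j\|(S\beta-\hat\delta)^j\|\leq\frac\lambda2 .
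\end{equation}
\end{lemma}

Put $r=2\lambda/\smin$ and consider the compact set
\[
\mathcal{Q}=\big\{c\in\mathbb{R}^{p\times K'}:\ \|c^j-\beta^j\|\leq r\text{ for }j\in T,\quad c^j=0\text{ for }j\notin T\big\}.
\]
Let $\Pi b$ be the point of $\mathcal{Q}$ nearest to $b$. Thus $\Pi$ sets the rows outside $T$ to zero. For $j\in T$, it keeps $b^j$ if $\|b^j-\beta^j\|\leq r$, and otherwise replaces it by $\beta^j+r(b^j-\beta^j)/\|b^j-\beta^j\|$.

\begin{prop}\label{clip}
If (\ref{good}) holds, then for every $b\in\mathbb{R}^{p\times K'}$,
\[
F(b)\geq F(\Pi b)+\frac\lambda4\sum_{j=1}^p\|(b-\Pi b)^j\| .
\]
\end{prop}

The main theorem is read off from this inequality. Let $\phi_\zeta(x)=x\,\mathbb{I}(|x|\geq\zeta)$, acting on vectors entry by entry.

\begin{theorem}\label{main}
Assume (\ref{cond}) and (\ref{lam}). With probability at least $1-\sum_{k=1}^Ke^{-N\pi_k/8}-\frac1{p\vee N}$, the function $F$ attains its minimum, and every minimizer $\hat\beta$ satisfies
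\[
\max_k|\hat\beta_k-\beta_k|_\infty\leq\max_j\|\hat\beta^j-\beta^j\|\leq\frac{2\lambda}{\smin}
\qquad\text{and}\qquad\hat\beta^j=0\ \text{ for }j\notin T.
\]
On the same event, if $\zeta>2\lambda/\smin$ and $\min_{j\in T_k}|\beta_k^j|>2\zeta$ for all $k$, then
\[
\mathrm{Supp}\big(\phi_\zeta(\hat\beta_k)\big)=\mathrm{Supp}(\beta_k),\qquad1\leq k\leq K'.
\]
\end{theorem}

To put this in Xia's form, fix constants $C_0\geq5$ and $C_2>2$, and choose
\begin{equation}\label{xiaform}
\lambda=4C_0\sqrt{\frac{\bar\pi^2\,\smax(\Delta\vee K)\log(p\vee N)}{N-K}},\qquad\zeta=\frac{C_2\lambda}{\smin}.
\end{equation}
Then (\ref{lam}) holds, because $\Delta+K\bar\pi^2\leq\frac54\bar\pi^2(\Delta\vee K)$. Theorem~\ref{main} gives $|\hat\beta_k-\beta_k|_\infty\leq\zeta$ and support recovery at the threshold $\zeta$. These are the two conclusions of \citet[Theorem 5]{xia}, whose $\zeta$ corresponds to the value $t=4\log(p\vee N)$ of his tuning parameter. The sample size condition is the same. He assumes the stronger inequality $\smin\geq128s\soff$, and allows the larger failure probability $2\sum_ke^{-N\pi_k/16}+2/(p\vee N)$. (The $\pi_k$ of his Lemma 1 is misprinted as $\pi_K$ in the theorem.)

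One difference remains: the printed formulas have $\bar\pi$ where (\ref{xiaform}) has $\bar\pi^2$. This is a slip. The quantity under the root in Xia's Lemma 7 is $1/\pi_1+1/\pi_{k+1}$, whose maximum is $\bar\pi^2$. Theorem~\ref{main} yields the printed formulas verbatim whenever $C_0\geq5\sqrt{\bar\pi}$, so only the constant is affected if the class probabilities are bounded below. In general the correction cannot be avoided.

\begin{prop}\label{lower}
Fix any constants $C_0,C_2>0$, and define $\zeta$ by (\ref{xiaform}) with $\bar\pi$ in place of $\bar\pi^2$. For all large $N$ there are two models, both satisfying (\ref{cond}), with
\[
K=2,\qquad p=N,\qquad \Sigma=I,\qquad \pi_1=N^{-1/2},\qquad \min_{j\in T_1}|\beta_1^j|>2\zeta,
\]
and with the following property. For any estimator $\tilde\beta_1$, the probability of $|\tilde\beta_1-\beta_1|_\infty\leq\zeta$ is at most $\frac12+o(1)$ in one of the two models. The same is true of the probability of $\mathrm{Supp}(\tilde\beta_1)=T_1$.
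\end{prop}

In these models the printed success probability tends to one. Proposition~\ref{lower} serves only to justify the correction and plays no part in the proof of Theorem~\ref{main}.

The $l_2$ bound, an intermediate step in the original proof, is now a consequence: since $\hat\beta\in\mathcal{Q}$, we have $\sum_j\|\hat\beta^j-\beta^j\|^2\leq sr^2$. Inexact solutions are covered too. If $F(b)\leq\min F+\eta$, then Proposition~\ref{clip} gives $\max_j\|b^j-\beta^j\|\leq r+4\eta/\lambda$. Finally, we do not use the event $\{\max_{i\neq j}|S_{ij}|\leq2\soff\}$ of the original proof, which has probability zero when $\Sigma$ is diagonal.

\section{Proofs}\label{proofsec}
Three textbook tail bounds will be used, see \citet[Theorem 4.5]{mu} for the first and \citet[Chapter 2]{wain19} for the others. If $B$ is binomial, $G\sim\mathcal{N}(0,1)$, $u>0$ and $0<\epsilon<1$, then
\begin{equation}\label{tails}
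\mathbb{P}\Big(B\leq\frac{\mathbb{E}B}2\Big)\leq e^{-\mathbb{E}B/8},\qquad
\mathbb{P}(|G|>u)\leq2e^{-u^2/2},\qquad
\mathbb{P}\Big(\Big|\frac{\chi^2_n}{n}-1\Big|>\epsilon\Big)\leq2e^{-n\epsilon^2/8}.
\end{equation}

\begin{proof}[\bf Proof of Lemma~\ref{dev}]
Write $n=N-K$, $M=p\vee N$ and $\epsilon=\sqrt{32\log(M)/n}$. Suppose first that $s\geq1$. Then (\ref{cond}) gives $s\epsilon\smax\leq\smin/16$, so $\epsilon<1$ and $M\geq10$. Outside an event of probability $\sum_ke^{-N\pi_k/8}$ or less, $n_k>N\pi_k/2$ for all $k$. We condition on labels with this property.

Each $\hat\delta_k^j-\delta_k^j$ is a centered Gaussian variable with variance $\Sigma_{jj}(1/n_1+1/n_{k+1})\leq2\bar\pi^2\smax/N$. Hence, except with probability at most $2M^{-8}$,
\begin{equation}\label{mean}
|\hat\delta_k^j-\delta_k^j|\leq\epsilon\bar\pi\sqrt{\smax}.
\end{equation}
For fixed $z\in\mathbb{R}^p$, the number $z'Sz$ is the pooled variance of the scalar observations $z'X_i$, so it is distributed as $(z'\Sigma z)\chi_n^2/n$. It follows that for fixed $x,y\in\mathbb{R}^p$, except with probability at most $4M^{-4}$,
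\begin{equation}\label{cov}
|x'(S-\Sigma)y|\leq\epsilon\sqrt{(x'\Sigma x)(y'\Sigma y)}.
\end{equation}
This is the usual polarization. We may assume $x'\Sigma x=y'\Sigma y=1$, and we put $z_\pm=(x\pm y)/2$. Then $x'(S-\Sigma)y=z_+'(S-\Sigma)z_+-z_-'(S-\Sigma)z_-$ and $z_+'\Sigma z_++z_-'\Sigma z_-=1$, so it suffices to apply (\ref{tails}) to $z_+$ and $z_-$.

Use (\ref{mean}) for all $j,k$, and (\ref{cov}) for all pairs $(e_j,e_i)$ and $(e_j,\beta_k)$. Each of the three families has at most $M^2$ members, so the total failure probability is at most $10M^{-2}\leq1/M$. When none of these bounds fails,
\[
s|S_{ij}-D_{ij}|\leq s\soff+s\epsilon\smax\leq\smin/8 .
\]
Moreover $S\beta_k-\hat\delta_k=(S-\Sigma)\beta_k-(\hat\delta_k-\delta_k)$, so
\[
\|(S\beta-\hat\delta)^j\|^2\leq\epsilon^2\smax\sum_{k=1}^{K'}\big(\sqrt{\Delta_k}+\bar\pi\big)^2\leq2\epsilon^2\smax(\Delta+K\bar\pi^2)\leq\frac{\lambda^2}4 .
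\]
If $s=0$, then $\beta=0$ and only (\ref{mean}) is needed, at a cost of $2M^{-6}\leq1/M$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{clip}]
Let $c=\Pi b$ and $v=b-c$. Write
\[
Sc-\hat\delta=D(c-\beta)+w,\qquad w=(S-D)(c-\beta)+(S\beta-\hat\delta).
\]
The matrix $c-\beta$ has at most $s$ nonzero rows, each of norm at most $r$. So (\ref{good}) gives, for every $j$,
\begin{equation}\label{wbound}
\|w^j\|\leq\frac{\smin}{8}\,r+\frac\lambda2=\frac{3\lambda}4 .
\end{equation}
Expand $F$ at $c$ and drop the term $\frac12\langle v,Sv\rangle\geq0$:
\[
F(b)-F(c)\geq\sum_{j=1}^p\Big[\Sigma_{jj}\langle c^j-\beta^j,v^j\rangle+\lambda\big(\|b^j\|-\|c^j\|\big)\Big]-\frac{3\lambda}4\sum_{j=1}^p\|v^j\| .
\]
It remains to check that each bracket is at least $\lambda\|v^j\|$. If $j\notin T$, then $c^j=\beta^j=0$ and the bracket equals $\lambda\|v^j\|$. If $j\in T$, then either $v^j=0$, or $c^j-\beta^j$ has length $r$ and points along $v^j$. In both cases $\langle c^j-\beta^j,v^j\rangle=r\|v^j\|$. By the triangle inequality, the bracket is then at least $(\Sigma_{jj}r-\lambda)\|v^j\|\geq\lambda\|v^j\|$.
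\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{main}]
Work on the event of Lemma~\ref{dev}. By Proposition~\ref{clip}, $F(b)>F(\Pi b)$ for every $b\notin\mathcal{Q}$. Hence the minimum of the continuous function $F$ over the compact set $\mathcal{Q}$ is its global minimum, and every minimizer lies in $\mathcal{Q}$. This is the first claim. For the second, $|\hat\beta_k^j|\leq r<\zeta$ if $j\notin T_k$, while $|\hat\beta_k^j|>2\zeta-r>\zeta$ if $j\in T_k$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{lower}]
We use Le Cam's two-point method. Compute $\zeta$ with $\Delta\vee K=2$. Since $\bar\pi\sim N^{1/4}$, it is of order $N^{-3/8}\sqrt{\log N}$. Take $\mu_2=0$, so that $\beta_1=\mu_1$, and let $P$ and $P'$ be the laws of the sample for $\mu_1=e_1$ and $\mu_1=e_1+3\zeta e_2$. For large $N$ both models have $\Delta\leq2$ and $s\leq2$, so they share this value of $\zeta$ and meet all the stated conditions.

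The Kullback--Leibler divergence between $P$ and $P'$ is $\mathrm{KL}=\frac92N\pi_1\zeta^2$, which tends to zero. For either criterion, the events $E$ and $E'$ of success in the two models are disjoint. Pinsker's inequality $\sup_A|P(A)-P'(A)|\leq\sqrt{\mathrm{KL}/2}$ \citep[Lemma 2.5]{tsy} now gives $P(E)+P'(E')\leq1+o(1)$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Cai and Liu(2011)]{cailiu}
T. Cai and W. Liu. A direct estimation approach to sparse linear discriminant analysis. \emph{J. Amer. Statist. Assoc.}, 106:1566--1577, 2011.

\bibitem[Diening et~al.(2013)]{dks}
L. Diening, C. Kreuzer and S. Schwarzacher. Convex hull property and maximum principle for finite element minimisers of general convex functionals. arXiv:1302.0112, 2013.

\bibitem[Gautier and Tsybakov(2011)]{gt}
E. Gautier and A. B. Tsybakov. High-dimensional instrumental variables regression and confidence sets. arXiv:1105.2454, 2011.

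\bibitem[Gaynanova and Kolar(2014)]{gk}
I. Gaynanova and M. Kolar. Optimal variable selection in multi-group sparse discriminant analysis. arXiv:1411.6311, 2014.

\bibitem[Jiao et~al.(2017)]{jjl}
Y. Jiao, B. Jin and X. Lu. Iterative soft/hard thresholding with homotopy continuation for sparse recovery. arXiv:1704.03121, 2017.

\bibitem[Lounici(2008)]{lounici}
K. Lounici. Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators. \emph{Electron. J. Stat.}, 2:90--102, 2008.

\bibitem[Lounici et~al.(2009)]{lptv}
K. Lounici, M. Pontil, A. B. Tsybakov and S. van de Geer. Taking advantage of sparsity in multi-task learning. arXiv:0903.1468, 2009.

\bibitem[Mai et~al.(2012)]{mzy}
Q. Mai, H. Zou and M. Yuan. A direct approach to sparse discriminant analysis in ultra-high dimensions. \emph{Biometrika}, 99:29--42, 2012.

\bibitem[Mai et~al.(2015)]{myz}
Q. Mai, Y. Yang and H. Zou. Multiclass sparse discriminant analysis. arXiv:1504.05845, 2015 (first version 2014).

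\bibitem[Maleki(2009)]{maleki}
A. Maleki. Coherence analysis of iterative thresholding algorithms. arXiv:0904.1193, 2009.

\bibitem[Mitzenmacher and Upfal(2005)]{mu}
M. Mitzenmacher and E. Upfal. \emph{Probability and Computing}. Cambridge University Press, 2005.

\bibitem[Stampacchia(1965)]{stamp}
G. Stampacchia. Le probl\`eme de Dirichlet pour les \'equations elliptiques du second ordre \`a coefficients discontinus. \emph{Ann. Inst. Fourier}, 15:189--257, 1965.

\bibitem[Tropp(2006)]{tropp}
J. A. Tropp. Just relax: convex programming methods for identifying sparse signals in noise. \emph{IEEE Trans. Inform. Theory}, 52:1030--1051, 2006. Corrigendum, 2009.

\bibitem[Tsybakov(2009)]{tsy}
A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Wainwright(2009)]{wain09}
M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans. Inform. Theory}, 55:2183--2202, 2009.

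\bibitem[Wainwright(2019)]{wain19}
M. J. Wainwright. \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press, 2019.

\bibitem[Xia(2014)]{xia}
D. Xia. Exploring sparsity in multi-class linear discriminant analysis. arXiv:1412.7983, 2014.

\bibitem[Ye and Zhang(2010)]{yezhang}
F. Ye and C.-H. Zhang. Rate minimaxity of the Lasso and Dantzig selector for the $\ell_q$ loss in $\ell_r$ balls. \emph{J. Mach. Learn. Res.}, 11:3519--3540, 2010.

\end{thebibliography}
\end{document}
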